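\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1.0in]{geometry}
\usepackage{amsmath,amssymb,amsthm,array,tabularx,booktabs}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[hidelinks]{hyperref}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\defeq}{\mathrel{\overset{\mathrm{def}}{=}}}
\newcommand{\eps}{\epsilon}

\title{On the Optimality of Cyclic and Spiral Search\\ When the Cow Can Take Shortcuts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the cow-path problem with shortcuts, $p$ cows of unit speed look for a goal on one of $w>p$ paths that leave a common origin. A cow may cut straight across from one path to another, and it finds the goal by standing on the goal's path at or beyond the goal. We determine the optimal deterministic and randomized competitive ratios for the search time whenever the paths can be ordered cyclically so that neighbours meet at the least angle between any two paths. For one cow, no other arrangement of $w$ paths with that least angle attains the randomized value. We also solve Gal's problem of searching for a point in the plane, where every ray is a path, for any number of unit-speed searchers. Suitable logarithmic spirals are optimal among all deterministic algorithms, and suitable randomly rotated ones are optimal among all randomized algorithms. The randomized ratio for one searcher is approximately $9.995$.
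\end{abstract}

\section{Introduction}\label{section-intro}

Suppose that the $w$ paths of the cow-path problem run through an open field. A cow that wants to change paths can then cross the grass instead of returning to the origin. On reaching a path, it sees the part of that path between itself and the origin. We ask how quickly $p$ such cows can find a goal, compared with the goal's distance from the origin.

Two classical problems lie at the extremes of this question. If every two paths meet at angle $\pi$, all shortest routes between paths pass through the origin, and we have the ordinary cow-path problem. Its deterministic ratio was found by Gal~\cite{Gal} and by Baeza-Yates, Culberson and Rawlins~\cite{BCR}; for several cows see~\cite{LS,KW}. Kao, Reif and Tate~\cite{KRT} gave a randomized algorithm for one cow, and Kao, Ma, Sipser and Yin~\cite{KMSY} showed that it is optimal. Their argument needs a reduction to algorithms that visit the paths in cyclic order, which Ma and Yin~\cite{MY} recently proved in full.

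If instead every ray of the plane is a path, we have Gal's search for a point in the plane~\cite{Gal}. Gal showed that a logarithmic spiral, of ratio about $17.289$, is best among monotone and periodic trajectories. This restriction is the planar form of the cyclic assumption, and Langetepe~\cite{Langetepe} removed it thirty years later for one deterministic searcher. Georgiou, Jones and Madej~\cite{GJM} gave an upper bound for $p$ deterministic searchers. We know of no earlier tight lower bound in the plane for $p\ge2$, or for randomized algorithms with any $p$.

This paper treats both extremes and the angles between them, with no assumption on the form of the algorithm. Let $\theta$ be the least angle between two paths, let $m=w/p>1$, and write
\begin{equation}\label{gv}
g(\xi)\defeq\sqrt{1+\xi^2-2\xi\cos\theta}+1-\xi,\qquad v\defeq\frac{g(r\eta)}{r-1}.
\end{equation}
Theorem~\ref{paths} shows that the randomized and deterministic ratios are at least
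\begin{equation}\label{RD}
R(m,\theta)\defeq\min_{r,\eta}\frac{v(r^m-1)+\eta r^m-1-\ln\eta}{m\ln r},
\qquad
D(m,\theta)\defeq\min_{r,\eta}\,r^m(v+\eta),
\end{equation}
where $r>1$ and $r^{-m}\le\eta\le1$. Cyclic algorithms attain both values if the paths can be ordered cyclically with angle $\theta$ between neighbours. For $\theta=\pi$ and $p=1$, this gives a new proof of the theorem of~\cite{KMSY,MY}. Theorem~\ref{plane} shows that in the plane, with $m=2\pi/p$, the two ratios are exactly
\begin{equation}\label{RDplane}
R_\circ(m)\defeq\min_{b>0}\sqrt{1+b^{-2}}\;\frac{e^{bm}-1}{bm},
\qquad
D_\circ(m)\defeq\min_{b>0}\sqrt{1+b^{-2}}\;e^{bm}.
\end{equation}
Thus the unit-speed algorithm of~\cite{GJM} is optimal, and the randomized ratio is about $9.995$ for one searcher and $5.360$ for two. Theorem~\ref{hamilton} shows that one cow can attain $R(w,\theta)$ only if the cyclic ordering exists.

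With shortcuts, the cost of a step depends on the step before it, so the exchanges of~\cite{MY} do not apply directly. We change coordinates so that a cow moves in the hyperbolic plane, and we use the geometry of that plane to re-pair the arrival and departure points of its steps. Several ingredients come from earlier work. The input distribution is the usual scale-invariant one (see~\cite{Gal,KRT}). Forgetting the labels of the paths is the covering relaxation of Kupavskii and Welzl~\cite{KW}. Sorting the turning points is standard in deterministic lower bounds~\cite{Gal,KMSY,Langetepe}, and Monge inequalities appear in Temerev's work on shoreline search~\cite{Temerev}. The coordinates are those of Milne's model in relativity~\cite{Milne}.

\section{Preliminaries}

This section fixes the model, describes the algorithms that will turn out to be optimal, and sets up the lower bounds. The main symbols are collected in Appendix~\ref{section-notation}.

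\subsection{Algorithms}

The cows move at speed at most $1$ in a geodesic metric space that contains the paths. The point $x$ of path $P$ and the point $y$ of path $Q$ are at distance $d_{\theta_{PQ}}(x,y)$, where
\[
d_\theta(x,y)\defeq\sqrt{x^2+y^2-2xy\cos\theta}.
\]
Here $\theta_{PP}=0$, and $0<\theta_{PQ}\le\pi$ for $P\ne Q$. From now on $\theta$ is the least angle between distinct paths, and $w>p$. The paths are \emph{cyclically arranged} if they can be numbered modulo $w$ so that each makes angle $\theta$ with the next. Examples are the ordinary star, with $\theta=\pi$, and $w$ equally spaced rays of the plane, with $\theta=2\pi/w$.

In the \emph{planar problem}, the space is $\mathbb R^2$, every ray from the origin is a path, and $p$ is arbitrary. There we put $w=2\pi$ and read $\sum_P$ as an integral over directions. In both problems $m\defeq w/p$.

A deterministic algorithm consists of $p$ trajectories starting at the origin. A goal is a pair $(P,h)$ with $h\ge1$. It is found at the first time $T=T(P,h)$ at which some cow is on $P$ at distance at least $h$. On the ordinary star this is the same as reaching the goal. A randomized algorithm is a probability distribution on deterministic ones, so the cows may share their random choices. Its competitive ratio is $\sup_{P,h}\mathbb E\,T(P,h)/h$.

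For finitely many paths, a \emph{step} $(P,a,\ell)$, with $0\le a\le\ell$ and $\ell>0$, has two parts, both at full speed. The first is a \emph{flight} along a shortest route to the point $a$ of $P$. The second is a \emph{walk} outward along $P$ to the point $\ell$. Consecutive steps use different paths. During the walk, time minus distance from the origin is a constant $u$, the \emph{lag} of the step. The step sees the point $h\le\ell$ of $P$ at time
\begin{equation}\label{see}
u+\max(h,a).
\end{equation}

\begin{lemma}[reduction to steps]\label{steps}
With finitely many paths, a trajectory on the time interval $[0,t_0]$ can be replaced by finitely many steps that end by time $t_0$ and see, no later, every goal that the trajectory finds.
\end{lemma}
\begin{proof}
Consider the times at which the cow is on a path at distance at least $1$. Two such times on different paths differ by at least $2\sin(\theta/2)$. Hence these times fall into finitely many maximal runs, each a closed set of times spent on one path $P_k$. Let $a_k$ be the first position in the $k$th run and $\ell_k$ the largest. The cow passes $a_1,\ell_1,a_2,\ell_2,\ldots$ in this order, so the steps $(P_k,a_k,\ell_k)$ reach each of these points no later. Finally, after reaching $a_k$ the cow needs at least $h-a_k$ more time to get to distance $h>a_k$.
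\end{proof}

\subsection{Geometric steps and spirals}

Fix $r>1$ and $0\le\eta\le1$. Let a cow take steps indexed by $k\in\mathbb Z$, with $\ell_k$ proportional to $r^k$, with $a_k=\eta\ell_k$, and with every flight spanning the angle $\theta$. The steps with $k<0$ have finite total length, so this is a legitimate trajectory. The flight after step $k$ raises the lag by $\ell_k\,g(r\eta)$. Therefore step $k$ has lag $v\ell_k$, with $v$ as in~\eqref{gv}. We call a step \emph{geometric} with parameters $(r,\eta)$ if $(u,a,\ell)$ is proportional to $(v,\eta,1)$.

For $0<h\le1$ and real $m>0$, define
\[
\Lambda(h)\defeq\frac{v+\max(h,\eta)}{h},\qquad
F(m,r,\eta)\defeq\frac1{\ln r}\int_{r^{-m}}^1\Lambda(h)\,\frac{dh}h,\qquad
W(m,r,\eta)\defeq\Lambda(r^{-m}).
\]
We have $1-\cos\theta\le g\le2$. In particular $v>0$, so $\Lambda$ is larger than $1$, strictly decreasing, and unbounded near $0$. The function $g$ is nonincreasing, and strictly decreasing if $\theta<\pi$. Hence values $\eta<r^{-m}$ do not help to minimise $F$ or $W$. Evaluating the integral gives, for $m>1$,
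\[
V(m)\defeq\min_{r,\eta}F(m,r,\eta)=mR(m,\theta),\qquad \min_{r,\eta}W(m,r,\eta)=D(m,\theta).
\]
These minima are attained and are continuous in $m>1$, because the bounds
\begin{equation}\label{coercive}
F\ge(1-\cos\theta)\frac{r^{m-1}}{\ln r},\qquad W\ge(1-\cos\theta)\frac{r^m}{r-1}
\end{equation}
confine $r$ to a compact subset of $(1,\infty)$, locally uniformly in $m$.

\begin{lemma}[upper bounds]\label{upper}
On cyclically arranged paths, there is a randomized algorithm of ratio at most $R(m,\theta)$ and a deterministic one of ratio at most $D(m,\theta)$. In the plane the same holds with $R_\circ(m)$ and $D_\circ(m)$.
\end{lemma}
\begin{proof}
Let $\omega$ be uniform in $[0,1)$, and number the cows $i=0,\ldots,p-1$. In step $k$, cow $i$ takes a geometric step on path $k\bmod w$ with $\ell=r^{k+m(i+\omega)}$. Since $w=mp$, the endpoints of all steps on one path form a geometric progression of ratio $r^m$. For a goal at distance $h$, let $\ell$ be the least endpoint on its path with $\ell\ge h$. Then $\ln(\ell/h)$ is uniform in $[0,m\ln r)$, and $T/h\le\Lambda(h/\ell)$ by~\eqref{see}. So the expected ratio is at most $F/m$, and for fixed $\omega$ the ratio is at most $W$.

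In the plane, cow $i$ follows the spiral $x=e^{b(\varphi+m(i+\omega))}$, $\varphi\in\mathbb R$, in polar coordinates $(x,\varphi)$. It reaches distance $x$ at time $x\sqrt{1+b^{-2}}$. The crossings of any ray form a geometric progression of ratio $e^{bm}$, and the same calculation gives~\eqref{RDplane}.
\end{proof}

\subsection{The distribution, prices, and gains}

Following Yao's principle~\cite{Yao}, we choose the goal's path uniformly and give its distance a density proportional to $1/h$ on $[1,H]$. Fix a \emph{price} $C>1$, and let $\psi$ be one of the nonincreasing functions
\[
\psi_{\rm r}(y)\defeq\max(C-y,0),\qquad \psi_{\rm d}(y)\defeq\mathbf 1\{y\le C\}.
\]
The first serves for randomized algorithms and the second for deterministic ones. For a deterministic algorithm, define
\[
J_H\defeq\sum_P\int_1^H\psi\Bigl(\frac{T(P,h)+1}{h}\Bigr)\frac{dh}h .
\]

\begin{lemma}[prices]\label{price}
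Suppose that every deterministic algorithm satisfies
\begin{equation}\label{budget}
J_H\le p\gamma\ln(2CH+1)\qquad\text{for all }H>1.
\end{equation}
If $\psi=\psi_{\rm r}$, then every randomized algorithm has ratio at least $C-\gamma/m$. If $\psi=\psi_{\rm d}$ and $\gamma<m$, then every deterministic algorithm has ratio at least $C$.
\end{lemma}
\begin{proof}
Integrating $T/h\ge C-\psi_{\rm r}((T+1)/h)-1/h$ gives
\begin{equation}\label{average}
\sum_P\int_1^H\frac{T(P,h)}h\,\frac{dh}h\ \ge\ wC\ln H-J_H-w.
\end{equation}
For a randomized algorithm of ratio $c$, the left side has expectation at most $cw\ln H$. Apply~\eqref{budget} and let $H\to\infty$.

If a deterministic algorithm has ratio less than $C$, then $T+1\le Ch$ for all large $h$. With $\psi=\psi_{\rm d}$ this gives $J_H\ge w\ln H-O(1)$, and~\eqref{budget} forces $\gamma\ge m$.
\end{proof}

The term $+1$ in $J_H$ amounts to starting the clock at time $1$. \emph{We use this clock for all trajectories in the lower bounds}, so that every lag is at least $1$. The \emph{gain} of a step is
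\begin{equation}\label{gain}
G\defeq\int_0^\ell\psi\Bigl(\frac{u+\max(h,a)}h\Bigr)\frac{dh}h .
\end{equation}
It credits the step for everything it sees, even if that was seen before. It is unchanged when $u,a,\ell$ are scaled together. We write $G(r,\eta)$ for the gain of a geometric step.

\subsection{Hyperbolic coordinates}

If a cow is at distance $x$ from the origin at time $t>x$, define $\tau>0$ and $\chi\ge0$ by
\[
t=\tau\cosh\chi,\qquad x=\tau\sinh\chi,\qquad\text{so that}\qquad t\pm x=\tau e^{\pm\chi}.
\]
Along any trajectory $t+x$ and $t-x$ are nondecreasing, and hence so is $\tau$. During a walk $t-x$ is constant, so $\ln\tau$ and $\chi$ increase by the same amount. For flights, define $\Delta_\theta\ge0$ by
\[
\cosh\Delta_\theta(\chi,\chi')\defeq\cosh\chi\cosh\chi'-\sinh\chi\sinh\chi'\cos\theta .
\]
By the hyperbolic law of cosines, this is the distance between the points $\chi$ and $\chi'$ on two rays that meet at angle $\theta$ in the hyperbolic plane.

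\section{Proposition 1: any steps can be re-paired into geometric steps}

\begin{lemma}[flights]\label{flight}
Let $(t,x)$ and $(t',x')$ have coordinates $(\tau,\chi)$ and $(\tau',\chi')$. For any angle $\vartheta\in[0,\pi]$, we have $t'-t=d_\vartheta(x,x')$ if and only if $\ln(\tau'/\tau)=\Delta_\vartheta(\chi,\chi')$.
\end{lemma}
\begin{proof}
Expanding both sides shows that
\[
(t'-t)^2-d_\vartheta(x,x')^2=2\tau\tau'\bigl[\cosh\ln(\tau'/\tau)-\cosh\Delta_\vartheta(\chi,\chi')\bigr].
\]
It remains to check the signs. Since $d_\vartheta\ge|x'-x|$ and $\Delta_\vartheta\ge|\chi'-\chi|$, either equality in the lemma implies $t'\pm x'\ge t\pm x$. This gives both $t'\ge t$ and $\tau'\ge\tau$.
\end{proof}

The \emph{shape} of a step is the pair $(\alpha,\beta)$ of values of $\chi$ at the start and the end of its walk. It determines the step up to scale, since
\begin{equation}\label{shape}
a/u=(e^{2\alpha}-1)/2,\qquad \ell/u=(e^{2\beta}-1)/2 .
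\end{equation}

\begin{lemma}[shapes]\label{shapes}
Every pair with $0\le\alpha\le\beta$ and $\beta>0$ is the shape of a geometric step with
\[
\ln r=\beta-\alpha+\Delta_\theta(\beta,\alpha).
\]
The gain of a step is a function of $\alpha$ plus a function of $\beta$.
\end{lemma}
\begin{proof}
Define $r>1$ by the formula. Take $(u,a,\ell)$ satisfying~\eqref{shape}, and put $\eta=a/\ell$. Compare the end of this walk with the start of the same walk scaled by $r$. Between them $\ln\tau$ increases by $\ln r-(\beta-\alpha)=\Delta_\theta(\beta,\alpha)$. By Lemma~\ref{flight}, $r(u+a)-(u+\ell)=d_\theta(\ell,ra)$. This says $(r-1)u=\ell\,g(r\eta)$, so the step is geometric.

For the second claim, scale to $u=1$ and split~\eqref{gain} at $h=a$. The first part depends only on $a$. The second is $\int_a^\ell\psi(1+1/h)\,dh/h$, which is a function of $\ell$ minus a function of $a$.
\end{proof}

\begin{proposition}[re-pairing]\label{repair}
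Suppose that a cow takes $N$ steps that end by time $CH+1$. Then there are $N$ geometric steps, with parameters $(r_j,\eta_j)$ and the same total gain, such that
\[
\sum_j\ln r_j\le\ln(2CH+1).
\]
Consequently, \eqref{budget} holds if $G(r,\eta)\le\gamma\ln r$ for all $r>1$ and $0\le\eta\le1$.
\end{proposition}
\begin{proof}
Let step $k$ have shape $(\alpha_k,\beta_k)$, and let $\theta_k\ge\theta$ be the angle of the flight that follows it. The walk raises $\ln\tau$ by $\beta_k-\alpha_k$, and by Lemma~\ref{flight} that flight raises it by $\Delta_{\theta_k}(\beta_k,\alpha_{k+1})$.

At the start of the first walk $\ln\tau\ge\alpha_1$, because the lag is at least $1$. At the end of the last walk $\ln\tau=\ln(t+x)-\beta_N\le\ln(2CH+1)-\beta_N$. Also $\Delta_\theta(\beta_N,\alpha_1)\le\beta_N+\alpha_1$. Putting $\alpha_{N+1}=\alpha_1$, we obtain
\begin{equation}\label{length}
\sum_{k=1}^N\bigl[\beta_k-\alpha_k+\Delta_\theta(\beta_k,\alpha_{k+1})\bigr]\le\ln(2CH+1)-Z,
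\end{equation}
where
\[
Z\defeq\sum_{k<N}\bigl[\Delta_{\theta_k}(\beta_k,\alpha_{k+1})-\Delta_\theta(\beta_k,\alpha_{k+1})\bigr]\ge0 .
\]

For $\alpha\le\alpha'$ and $\beta\le\beta'$, we have
\begin{equation}\label{monge}
\Delta_\theta(\beta,\alpha)+\Delta_\theta(\beta',\alpha')\le\Delta_\theta(\beta,\alpha')+\Delta_\theta(\beta',\alpha).
\end{equation}
Indeed, place $\beta,\beta'$ on one hyperbolic ray and $\alpha,\alpha'$ on the other. The segment from $\beta$ to $\alpha'$ meets the segment from $\beta'$ to $\alpha$, and two triangle inequalities through a common point give~\eqref{monge}.

Now sort the $\alpha_k$ and the $\beta_k$ separately, as $\alpha_{(1)}\le\cdots\le\alpha_{(N)}$ and $\beta_{(1)}\le\cdots\le\beta_{(N)}$. Since $\alpha_k\le\beta_k$ for all $k$, we have $\alpha_{(j)}\le\beta_{(j)}$ for all $j$. By Lemma~\ref{shapes}, the pairs $(\alpha_{(j)},\beta_{(j)})$ are the shapes of geometric steps, and the total gain is unchanged. Removing inversions one at a time by~\eqref{monge} shows that
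\[
\sum_j\Delta_\theta(\beta_{(j)},\alpha_{(j)})\le\sum_k\Delta_\theta(\beta_k,\alpha_{k+1}).
\]
Together with~\eqref{length}, this gives
\begin{equation}\label{sorted}
\sum_j\ln r_j\le\ln(2CH+1)-Z.
\end{equation}

For the last claim, only goals with $T\le CH$ contribute to $J_H$. Replace the first $CH$ time units of each trajectory by steps, using Lemma~\ref{steps}. Since $\psi$ is nonnegative and nonincreasing, $J_H$ is at most the total gain of these steps. Each cow's total is at most $\gamma\sum_j\ln r_j$.
\end{proof}

\section{Proposition 2: one price works for all geometric steps}

The steps produced by Proposition~\ref{repair} need not share their parameters. Some might suit a problem with fewer paths and others a problem with more. The following lemma shows that such a mixture does not help. Its proof is a calculation, given in Appendix~\ref{section-convexity}.

\begin{lemma}[convexity]\label{convex}
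The function $V$ is strictly convex on $(1,\infty)$. If $\theta<\pi$ and $m>1$, then $F(m,\cdot,\cdot)$ has a unique minimiser.
\end{lemma}

\begin{proposition}[choice of price]\label{choice}
Let $m>1$.
\begin{enumerate}
\item[(a)] There is a price $C>1$ such that, with $\psi=\psi_{\rm r}$ and $\gamma=mC-V(m)$, we have $\gamma>C-1$ and $G(r,\eta)\le\gamma\ln r$ for all $(r,\eta)$. Equality requires that $(r,\eta)$ minimise $F(m,\cdot,\cdot)$ and that $\Lambda(r^{-m})=C$.
\item[(b)] If $1<C<D(m,\theta)$ and $\psi=\psi_{\rm d}$, there is a $\gamma<m$ such that $G(r,\eta)\le\gamma\ln r$ for all $(r,\eta)$.
\end{enumerate}
\end{proposition}
\begin{proof}
In both parts $\gamma$ will be positive, so we need only consider steps of positive gain. For such a step there is a unique $m'>0$ with $\Lambda(r^{-m'})=C$, and
\begin{equation}\label{rate}
\frac{G(r,\eta)}{\ln r}=
\begin{cases}
m'C-F(m',r,\eta),&\psi=\psi_{\rm r},\\
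m',&\psi=\psi_{\rm d}.
\end{cases}
\end{equation}

(a) Since $\Lambda>1$, we always have $F(m',r,\eta)>m'$. The choice $r=2^{1/(m'-1)}$, $\eta=r^{-m'}$ shows that $V(m')\to1$ as $m'\downarrow1$. Let $C$ be the slope of a supporting line of $V$ at $m$. This line is $m'\mapsto m'C-\gamma$. By strict convexity it lies strictly below $V$ at every other $m'>1$, and also in the limit $m'\downarrow1$. Thus $C-\gamma<1$. Since $mC-\gamma=V(m)>m$, it follows that $C>1$.

For $m'\le1$ we now get $m'C-\gamma\le m'+(C-1-\gamma)<m'$. Hence $F(m',r,\eta)\ge m'C-\gamma$ for all $m'>0$, with equality only if $m'=m$ and $(r,\eta)$ is a minimiser. By~\eqref{rate} this proves (a).

(b) By continuity, choose $\gamma\in(1,m)$ with $D(\gamma,\theta)>C$. Then $W(m',r,\eta)=C<W(\gamma,r,\eta)$. Since $W$ increases with its first argument, $m'<\gamma$.
\end{proof}

\section{Proposition 3: in the plane, no trajectory gains faster than the best spiral}

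In the planar problem we do not pass to steps. The hyperbolic coordinates bound the turning rate of a cow directly.

\begin{proposition}[planar gain]\label{turning}
In the planar problem, \eqref{budget} holds with
\[
\gamma=\sup_{b>0}\frac{\Gamma(b)}b,\qquad\text{where}\qquad
\Gamma(b)\defeq\int_0^\infty\psi\bigl(e^s\sqrt{1+b^{-2}}\,\bigr)\,ds .
\]
\end{proposition}
\begin{proof}
Let a cow have polar coordinates $(x(t),\varphi(t))$. They are locally Lipschitz where $x>0$, and there $\dot x^2+x^2\dot\varphi^2\le1$ almost everywhere. Differentiating $t\pm x=\tau e^{\pm\chi}$ and multiplying the two results gives $1-\dot x^2=\dot\tau^2-\tau^2\dot\chi^2$. Since $\dot\tau\ge0$, it follows that $x|\dot\varphi|\le\dot\tau$, that is,
\begin{equation}\label{turn}
|\dot\varphi|\sinh\chi\le\dot\tau/\tau .
\end{equation}
With $b=\sinh\chi$ we have $t/x=\sqrt{1+b^{-2}}$, and so
\[
\int_0^{x}\psi(t/h)\,\frac{dh}h=\Gamma(\sinh\chi).
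\]

A goal that contributes to $J_H$ is found by some cow at a time in its set $I=\{t\in[1,CH]:x(t)\ge1\}$. Hence the contribution of the ray $P$ is at most the sum of $\Gamma(\sinh\chi(t))$ over all cows and all $t\in I$ with $\varphi(t)=P$. The area formula~\cite{EG} states that $\int\sum_{t:\varphi(t)=P}f(t)\,dP=\int f|\dot\varphi|\,dt$ for locally Lipschitz $\varphi$ and measurable $f\ge0$. By this formula and~\eqref{turn}, each cow contributes at most
\[
\int_I\Gamma(\sinh\chi)\,|\dot\varphi|\,dt\le\gamma\int_1^{CH}\frac{\dot\tau}\tau\,dt\le\gamma\ln(CH),
\]
where the last inequality uses $\tau(1)=1$ and $\tau(t)\le t$.
\end{proof}

\section{Main results}

\begin{theorem}[paths with shortcuts]\label{paths}
Let $p$ cows search $w>p$ paths with least angle $\theta$. Every randomized algorithm has ratio at least $R(w/p,\theta)$, and every deterministic algorithm has ratio at least $D(w/p,\theta)$. If the paths are cyclically arranged, cyclic algorithms with geometric steps attain both bounds.
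\end{theorem}
\begin{proof}
By Propositions~\ref{repair} and~\ref{choice}(a) and Lemma~\ref{price}, a randomized algorithm has ratio at least $C-\gamma/m=V(m)/m=R(m,\theta)$. Using Proposition~\ref{choice}(b) instead, a deterministic algorithm has ratio at least $C$ for every $C\in(1,D(m,\theta))$. Lemma~\ref{upper} supplies the algorithms.
\end{proof}

\begin{theorem}[the plane]\label{plane}
For $p\ge1$ unit-speed searchers in the planar problem, the optimal randomized ratio is $R_\circ(2\pi/p)$ and the optimal deterministic ratio is $D_\circ(2\pi/p)$. Each is attained by $p$ equally spaced logarithmic spirals, with a common uniform rotation in the randomized case.
\end{theorem}
\begin{proof}
By Lemma~\ref{upper}, only the lower bounds remain. The functions $1+b^{-2}$, $(e^{bm}-1)/(bm)$ and $e^{bm}$ are sums of monomials in $b$ and $m$ with positive coefficients. Their logarithms are therefore convex in $(\ln b,\ln m)$. Minimising over $b$ shows that $\ln R_\circ$ and $\ln D_\circ$ are convex, and hence continuous, functions of $\ln m$. Both are nondecreasing.

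If $\Gamma(b)>0$, there is an $m'>0$ with $e^{bm'}\sqrt{1+b^{-2}}=C$. For $\psi=\psi_{\rm r}$ we then have
\[
\frac{\Gamma(b)}b=m'C-\sqrt{1+b^{-2}}\;\frac{e^{bm'}-1}b\le m'C-m'R_\circ(m').
\]
Let $\sigma\ge0$ be a supporting slope of $\ln R_\circ$ at $\ln m$, and choose $C=(1+\sigma)R_\circ(m)>1$. By Bernoulli's inequality,
\[
m'R_\circ(m')\ge mR_\circ(m)\,(m'/m)^{1+\sigma}\ge mR_\circ(m)+C(m'-m).
\]
So $\gamma\le mC-mR_\circ(m)$ in Proposition~\ref{turning}, and Lemma~\ref{price} gives the bound $R_\circ(m)$.

For $\psi=\psi_{\rm d}$, let $1<C<D_\circ(m)$ and choose $m_0\in(0,m)$ with $D_\circ(m_0)>C$. Now $\Gamma(b)/b=m'$, and $D_\circ(m')\le C$ forces $m'<m_0$. So $\gamma\le m_0<m$, and Lemma~\ref{price} applies again.
\end{proof}

On the ordinary star, every order of the paths is a cyclic arrangement. The last theorem shows that the optimal randomized value depends on having such an order.

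\begin{theorem}[the cycle is necessary]\label{hamilton}
Let one cow search $w\ge2$ paths with least angle $\theta$. The infimum of the ratios of randomized algorithms equals $R(w,\theta)$ if and only if the paths are cyclically arranged.
\end{theorem}
\begin{proof}
One direction is Theorem~\ref{paths}. For the other, suppose that the infimum equals $R(w,\theta)$ but the paths are not cyclically arranged. Then $\theta<\pi$. Take $\psi=\psi_{\rm r}$, with $C$ and $\gamma$ from Proposition~\ref{choice}(a). Let $(r^*,\eta^*)$ be the unique minimiser of $F(w,\cdot,\cdot)$, and let $(\alpha^*,\beta^*)$ be its shape. Since $\eta^*>0$, we have $\alpha^*>0$.

By~\eqref{average}, there are deterministic algorithms, along a sequence $H\to\infty$, with $J_H\ge(\gamma-o(1))\ln H$. Replace each by steps, as in Proposition~\ref{repair}. Let $J\ge J_H$ be the part of the total gain that comes from goals seen for the first time.

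We may assume that every step has positive gain. Indeed, a step of zero gain can be deleted. If its two neighbours lie on the same path, we merge them, keeping the first arrival point and the larger endpoint. Nothing that the remaining steps see is delayed, so $J$ does not decrease. Positive gain means $\beta_k>\beta_0$, where $\coth\beta_0=C$.

For a shape with $\beta\ge\beta_0$, define the \emph{slack} $s(\alpha,\beta)=\gamma\ln r-G(r,\eta)$, using Lemma~\ref{shapes}. It is continuous and nonnegative, and it can vanish only at $(\alpha^*,\beta^*)$. It does vanish there, because restricting~\eqref{gain} to $h\ge r^{-w}\ell$ gives $G(r,\eta)\ge(wC-F(w,r,\eta))\ln r$. As $\beta\to\infty$ we have $v\to0$, and
\[
\ln r\ge\ln\frac{1-\cos\theta}v,\qquad G(r,\eta)\le(C-1)\ln\frac{C-1}v .
\]
Since $\gamma>C-1$, it follows that $s\to\infty$ and $G=O(1+s)$. In particular, $s$ has a positive lower bound outside any neighbourhood of $(\alpha^*,\beta^*)$.

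Let $G_k$ be the gains of the $N$ steps, and let $s_j$ be the slacks of the sorted pairs. By~\eqref{sorted},
\[
(\gamma-o(1))\ln H\le J\le\sum_kG_k\le\gamma\ln(2CH+1)-\gamma Z-\sum_js_j .
\]
Therefore
\begin{equation}\label{tight}
\sum_js_j=o(\ln H),\qquad Z=o(\ln H),\qquad \sum_kG_k-J=o(\ln H).
\end{equation}
From $G=O(1+s)$ we also get $N=\Omega(\ln H)$.

Fix a small $\eps>0$, and call step $k$ \emph{good} if $|\alpha_k-\alpha^*|<\eps$ and $|\beta_k-\beta^*|<\eps$. Sorting only permutes the $\alpha_k$ and the $\beta_k$, so by~\eqref{tight} all but $o(\ln H)$ steps are good. A flight between good steps at an angle larger than $\theta$ adds at least a positive constant to $Z$, so there are $o(\ln H)$ such flights. Hence there are $\Omega(\ln H)$ disjoint blocks of $w+1$ consecutive good steps joined by flights at angle $\theta$.

Each block contains steps $k<k'\le k+w-1$ on the same path. Otherwise its first $w$ paths would be distinct and its last path would equal its first, giving a cyclic arrangement. Within a block, Lemma~\ref{flight} shows that the ratios $\ell_{i+1}/\ell_i$ tend to $r^*$ as $\eps\to0$. So for small $\eps$ we have $\ell_k\ge(r^*)^{1/2-w}\ell_{k'}$. The gain of step $k'$ from the points $h\le(r^*)^{1/2-w}\ell_{k'}$ is therefore not counted in $J$.

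For the shape $(\alpha^*,\beta^*)$ this part of the gain is positive, because $\Lambda((r^*)^{-w})=C$ by Proposition~\ref{choice}(a). By continuity it is at least a positive constant for every good step, if $\eps$ is small. Summing over the blocks gives $\sum_kG_k-J=\Omega(\ln H)$, which contradicts~\eqref{tight}.
\end{proof}

\section{Discussion}

Shortcuts change the form of the optimal algorithm as well as its ratio. For one cow on three equally spaced rays of the plane, numerical minimisation of~\eqref{RD} gives $r\approx1.94$, $\eta\approx0.25$ and a randomized ratio of about $7.27$, compared with $7.73$ on the ordinary star. This cow lands beyond the part of the path it has already seen and then walks outward. Differentiating $F$ in $\eta$ shows that the walk disappears exactly when the optimal $r$ satisfies $r(r-\cos\theta)\le d_\theta(1,r)$.

For paths that are not cyclically arranged, we obtain only lower bounds. A simple general formula is unlikely. If $A$ is the adjacency matrix of a graph with $w\ge3$ vertices and at least one edge, then $I+A/w$ is the Gram matrix of $w$ unit vectors in $\mathbb R^w$. The least angle between their rays occurs exactly at the edges. By Theorem~\ref{hamilton}, the randomized ratio of one cow equals $R(w,\theta)$ if and only if the graph is Hamiltonian, so deciding this equality is NP-hard. Our results also leave open the case of searchers with unequal speeds, studied in~\cite{GJM}.

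\appendix

\section{Proof of the convexity lemma}\label{section-convexity}

For $m>1$ we use the following notation, which is local to this appendix:
\[
\delta=\ln r,\quad n=\frac1\delta,\quad \lambda=\frac{m-1}n,\quad q=e^\lambda,\quad \rho=rq=r^m,\quad
S=\frac{\rho-1}{r-1},\quad \xi=r\eta,\quad x=\xi q .
\]
For $1/q\le\xi\le r$ we have $F=m+U$, where
\[
U(m,n,\xi)\defeq n\bigl[g(\xi)S+M\bigr],\qquad M\defeq x-1-\ln x .
\]
We use this formula for all $\xi>0$. It decreases in $\xi$ for $\xi<1/q$, so the extension does not change the minimum over $\xi\le r$.

\medskip
\noindent\textbf{Part 1: reduce the lemma to two Hessians.}

The function $U$ is analytic, has $U_{\xi\xi}>0$, and tends to infinity as $\xi\to0$ or $\xi\to\infty$. So it has a unique minimiser $\xi_0(m,n)$ over all $\xi>0$, and $\xi_0$ is analytic. Put
\[
U_0(m,n)=U(m,n,\xi_0),\qquad U_1(m,n)=U(m,n,r),\qquad \bar U(m,n)=\min_{0<\xi\le r}U(m,n,\xi).
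\]
Then $\bar U=U_0$ where $\xi_0\le r$, and $\bar U=U_1$ where $\xi_0\ge r$. The difference $U_1-U_0$ is nonnegative and vanishes where $\xi_0=r$. The two gradients therefore agree there, and $\bar U$ is continuously differentiable.

Call a point \emph{stationary} if $\partial\bar U/\partial n=0$. Parts 2 and 3 show that, at a stationary point, $U_1$ has a positive definite Hessian if $\xi_0\ge r$, and $U_0$ has one if $\xi_0\le r$. Assume this for now. Then $\bar U$ is strictly convex near each stationary point. Indeed, by analyticity every nearby segment splits into finitely many pieces on which $\bar U$ equals $U_0$ or $U_1$, and its continuous derivative is strictly increasing on each piece.

For fixed $m$, every stationary $n$ is thus a strict local minimum. There is only one, since a local maximum would lie between any two. It is the global minimiser $n(m)$, and by~\eqref{coercive} and uniqueness it depends continuously on $m$. Near any given $m$, therefore, $V(m)-m$ is the minimum over a fixed interval of $n$ of a strictly convex function of $(m,n)$. So $V$ is locally strictly convex, and hence strictly convex.

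The minimiser with $\eta\ge r^{-m}$ is unique, being given by $n=n(m)$ and $\xi=\min(\xi_0,r)$. If $\theta<\pi$, smaller values of $\eta$ are strictly worse because $g$ is strictly decreasing.

\medskip
\noindent\textbf{Part 2: the case $\xi_0\ge r$.}

Putting $\eta=1$ gives
\[
m+U_1=m\cdot\sqrt{\cos^2\tfrac\theta2+\sin^2\tfrac\theta2\,\coth^2\tfrac\delta2}\;\cdot\frac{e^{m\delta}-1}{m\delta}.
\]
The derivative of $\ln\coth(\delta/2)$ with respect to $\ln\delta$ is $-\delta/\sinh\delta$, which itself has a positive derivative. So the logarithm of the square root has a positive second derivative in $\ln\delta$. The last factor is a nonconstant power series with positive coefficients, so its logarithm has positive first and second derivatives in $\ln(m\delta)$.

Hence $f=\ln(m+U_1)$ has a positive definite Hessian $\nabla^2f$ in the variables $(\ln m,\ln n)$. Its first partial derivatives satisfy $f_1>1$ and, at a stationary point, $f_2=0$. The second derivative of $U_1$ in the direction $(ms_1,ns_2)\ne0$ is then
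\[
e^f\bigl[(s_1,s_2)\,\nabla^2f\,(s_1,s_2)^{\mathsf T}+f_1(f_1-1)s_1^2\bigr]>0 .
\]

\medskip
\noindent\textbf{Part 3: the case $\xi_0\le r$.}

It suffices to show that the Hessian of $U$ in $(m,n,\xi)$ is positive definite at $\xi=\xi_0$, since the Hessian of $U_0$ is its Schur complement. Write
\[
d=d_\theta(1,\xi),\qquad B=-g'(\xi)=1-\frac{\xi-\cos\theta}d\ge0,\qquad \mu=\frac{B\xi}{r-1}.
\]
The condition $U_\xi=0$ reads
\begin{equation}\label{xi-stationary}
x-1=B\xi S=\mu(\rho-1).
\end{equation}
Since $\xi\le r$, this gives $0\le\mu\le1$ and $B=(q-1/\xi)/S\le1-1/r$. We also have $g''=B(2-B)/d$ and $Bd=g-1+\cos\theta\le g$. Thus $g''\ge(2-B)B^2/g$, and
\begin{equation}\label{curvature}
\xi^2g''S\ \ge\ \frac{r+1}r\cdot\frac{\mu^2(\rho-1)}v\ \ge\ \frac{r+1}r\cdot\frac{\mu^2(\rho-r)}v .
\end{equation}

Move along a line in the direction $\bigl(n(s_1+\lambda s_2),\,ns_2,\,\xi s_3\bigr)$; every direction has this form. Denote derivatives along the line by dots, and put $s=s_2\delta/(r-1)$. Then $\dot\lambda=s_1$ and $\ddot\lambda=-2s_1s_2$. We have $nS=n+(q-1)j$, where $j=nr/(r-1)$ has first derivative $j(s_2+s)$ and second derivative $j(r+1)s^2$. Therefore
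\begin{align*}
(nS)^{\textstyle\cdot}/n&=Ss_2+\frac{\rho s_1+(\rho-r)s}{r-1},\\
(nS)^{\textstyle\cdot\cdot}/n&=\frac{\rho s_1^2+2\rho s_1s+(\rho-r)(r+1)s^2}{r-1},\\
(nM)^{\textstyle\cdot}/n&=Ms_2+(x-1)(s_1+s_3),\\
(nM)^{\textstyle\cdot\cdot}/n&=xs_1^2+2xs_1s_3+s_3^2+2(x-1)s_2s_3 .
\end{align*}
Also $\dot g=-B\xi s_3$ and $\ddot g=\xi^2g''s_3^2$. Using~\eqref{xi-stationary}, we obtain
\begin{align*}
\ddot U/n={}&(x+\rho v)s_1^2+2\rho v\,s_1s+v(\rho-r)(r+1)s^2\\
&+2(1-\mu)s_1s_3-2\mu(\rho-r)\,ss_3+(1+\xi^2g''S)s_3^2 .
\end{align*}
By~\eqref{curvature} and completing a square,
\[
\xi^2g''S\,s_3^2-2\mu(\rho-r)\,ss_3\ge-\frac r{r+1}\,v(\rho-r)s^2 .
\]
Moreover $x-(1-\mu)^2=\mu\rho+\mu(1-\mu)\ge\mu\rho$. With $\kappa=r+1/(r+1)$, it follows that
\[
\ddot U/n\ge\bigl(s_3+(1-\mu)s_1\bigr)^2+\rho(\mu+v)s_1^2+2\rho v\,s_1s+\kappa v(\rho-r)s^2 .
\]
Put $k=\mu/v\ge0$ and $y=1-1/q\in(0,1)$. The right side is positive definite provided that
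\begin{equation}\label{goal}
(1+k)\,\kappa\,y>1 .
\end{equation}

To prove~\eqref{goal} we use stationarity in $n$. It says that $\dot U=0$ for $(s_1,s_2,s_3)=(-\lambda,1,0)$, that is,
\[
\lambda\bigl(\rho v+\mu(\rho-1)\bigr)=v(\rho-1)+v(\rho-r)\frac\delta{r-1}+M .
\]
Divide by $\rho v$, and use $M\ge0$ and $\delta/(r-1)\ge1/r$. With $Y=1-1/\rho\in(y,1)$, we get
\[
\lambda(1+kY)\ge Y+y/r .
\]
This has two consequences. Since $q-1\ge\lambda$, we have $y/r\ge\lambda/\rho=\lambda(1-Y)$, and so $\lambda(1+k)\ge1$. Since $y<Y<1$, we also have $\lambda(1+k)\ge y(1+1/r)$. Now $\kappa>3/2$ and $\kappa(1+1/r)=r+1+1/r>3$. Hence
\[
(1+k)\,\kappa\,y>\max\Bigl\{\frac{3y}2,\ \frac{3y}{2\lambda},\ \frac{3y^2}\lambda\Bigr\},\qquad\text{where }\lambda=-\ln(1-y).
\]
One of the three terms is at least $1$:
\begin{itemize}
\item If $y\ge2/3$, the first is.
\item If $y\le1/2$, the second is, because convexity gives $\lambda\le(2\ln2)y<3y/2$.
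\item If $1/2\le y\le2/3$, the third is. Indeed, $3y^2-\lambda$ equals $3/4-\ln2>0$ at $y=1/2$, and its derivative $6y-1/(1-y)$ is nonnegative on this interval.
\end{itemize}
This proves~\eqref{goal}, and with it Lemma~\ref{convex}.\qed

\section{Terminology and notation}\label{section-notation}

\noindent
\begin{tabularx}{\linewidth}{@{}lX@{}}
\toprule
\textbf{Notation/term} & \textbf{Meaning}\\
\midrule
$w$, $p$, $m=w/p$ & Paths, cows, and paths per cow; $w=2\pi$ in the plane.\\
$\theta$ & Least angle between distinct paths.\\
Cyclically arranged & The paths can be ordered cyclically with angle $\theta$ between neighbours.\\
$T(P,h)$ & Time at which the goal at distance $h$ on path $P$ is found.\\
$a$, $\ell$, $u$ & Arrival point, endpoint, and lag of a step.\\
$r$, $\eta$, $v$ & Growth factor, $a/\ell$, and $u/\ell$ for a geometric step.\\
$F/m$, $W$ & Expected and worst-case ratio bounds for geometric steps.\\
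$V(m)$ & Minimum of $F$ over $(r,\eta)$.\\
$C$, $\psi$, $G$ & Price, credit function, and gain of a step.\\
$\gamma$ & Bound on one cow's gain per unit of logarithmic time.\\
$\tau$, $\chi$ & Hyperbolic coordinates: $t=\tau\cosh\chi$ and $x=\tau\sinh\chi$.\\
$(\alpha,\beta)$ & Shape of a step: $\chi$ at the start and the end of its walk.\\
$d_\theta$, $\Delta_\theta$ & Euclidean and hyperbolic distance across the angle $\theta$.\\
\bottomrule
\end{tabularx}

\end{document}
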